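\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ee}{\mathbf e}
\allowdisplaybreaks

\title{Finite-memory calibration of weak FARIMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-step estimator of a weak FARIMA model is quick to compute, but it needs the whole series in memory. We determine how closely it can be reproduced when the series is read once and its past is kept in $K$ linearly updated registers. The smallest asymptotic variance of the rescaled difference has exact order $K^{3/2}\exp(-2\pi\sqrt K)$, for all orders of the model and every memory parameter in $(0,1/2)$. The upper bound is attained, for uncorrelated but dependent errors, by a strongly consistent and asymptotically normal estimator computed from at most $K$ running sums that do not depend on the parameter. The lower bound holds under a nondegeneracy condition on the noise, even if the updates vary arbitrarily with time and are tuned to the true parameter. For Gaussian errors, the excess local asymptotic minimax risk has the same order.
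\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10, 62M15; secondary 41A20.\\
\textbf{Keywords:} Weak FARIMA models; one-step estimator; linear state-space filters; asymptotic efficiency; rational approximation.

\section{Introduction}

The past of a short memory time series can often be summarized by a few numbers. The residuals of an ARMA model and their derivatives, for instance, obey a linear recursion of fixed dimension. Long memory removes this convenience. The FARIMA processes of Granger and Joyeux (1980) and Hosking (1981) have no finite-dimensional state-space representation (Chan and Palma, 1998), and each residual involves all earlier observations.

A FARIMA model is called weak when its errors are only assumed to be uncorrelated. Boubacar Ma\"inassara et al.\ (2021) established the asymptotic theory of the least squares estimator in this setting. Ben Hariz et al.\ (2022) showed that one Newton step in the manner of Le Cam (1956), started from an estimate on a subsample, has the same limit law, and they used it to calibrate series on a remote server. Their procedure saves time, but the series still has to be stored and sent in full. We ask how much of it must be remembered in order to reproduce their estimator to a given accuracy.

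Finite-dimensional approximations are common in long memory inference. They include the truncated state-space likelihood of Chan and Palma (1998), indirect inference (Martin and Wilkins, 1999), sums of autoregressions (S{\o}rbye et al., 2019) and ARMA approximations (Hartl and Jucknewitz, 2022). The closest result on the limits of such methods is due to Song (2026) and concerns forecasting. For fractional noise, the excess prediction risk of the best time-invariant filter with $K$ states lies between $ce^{-C\sqrt K}$ and $Ce^{-c\sqrt K}$, with different constants in the two exponents. Root-exponential rates go back to Newman (1964), and sharp forms are known for rational approximation of functions like $x^\alpha$ (Vyacheslavov, 1980; Andersson, 1988; Stahl, 2003). Rational functions, however, describe only time-invariant filters. They do not cover Kalman recursions with varying gains, block methods or wavelet pyramids.

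In this paper we solve the estimation problem, up to a constant factor, over all linear recursions of dimension $K$, time-invariant or not. The unavoidable loss is of order
\begin{equation}\label{Delta}
\Delta_K=K^{3/2}e^{-2\pi\sqrt K}.
\end{equation}
One bank of filters attains this order for all values of the parameter. It is made of $O(\sqrt K)$ lags and of exponential moving averages, whose rates follow the tapered poles of Herremans et al.\ (2023), analyzed in the uniform norm by Xiang et al.\ (2023). We need a relative error estimate, with poles that do not depend on the memory parameter.

The main contribution is the lower bound. Like the Hankel bounds of Baratchart et al.\ (2016) and Song (2026), it starts from a rank constraint, here in the time-varying form of Dewilde and van der Veen (1998). We test this constraint at every date against a family of orthogonal rational functions, and add up the resulting errors by means of Hilbert's inequality. This gives both the constant $2\pi$ and the power $3/2$ in \eqref{Delta}. It also shows that time variation gains at most a constant factor.

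Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:proofs} contains the proofs.

\section{Finite-memory estimation of weak FARIMA models}\label{sec:main}

\subsection{Statement of the problem and notations}

For $\theta=(a_1,\dots,a_p,b_1,\dots,b_q,d)'$, put $a_\theta(z)=1-\sum a_iz^i$, $b_\theta(z)=1-\sum b_iz^i$ and $\psi_\theta(z)=(1-z)^{-d}b_\theta(z)/a_\theta(z)$. Fix $\kappa>0$ and $[d_1,d_2]\subset(0,1/2)$. Let $\Theta_\kappa$ be the compact set of parameters such that $d\in[d_1,d_2]$ and $a_\theta b_\theta$ has no zero in $|z|<1+\kappa$. We observe $X_1,\dots,X_n$, where
\[
X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \psi(z)=\psi_{\theta_0}(z)=\sum_{j\ge0}\psi_jz^j,\qquad\theta_0\in\Theta_\kappa,
\]
and the $\epsilon_t$ are centered and uncorrelated, with variance $\sigma^2>0$. As usual, $a_{\theta_0}$ and $b_{\theta_0}$ have no common zero, and $(a_p,b_q)\ne(0,0)$ at $\theta_0$ if $pq>0$. The last coordinate vector is denoted by $\ee$, so that $d=\ee'\theta$.

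For a $2\pi$-periodic function $f$, write $\av f=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)\,d\lambda$ and $\hat f(k)=\av{fe^{-ik\lambda}}$. Set
\[
x=2-2\cos\lambda,\qquad
G_\theta=\frac{a_\theta(e^{i\lambda})a_\theta(e^{-i\lambda})}{b_\theta(e^{i\lambda})b_\theta(e^{-i\lambda})},\qquad
g_\theta=x^dG_\theta,\qquad \varphi_\theta=\nabla\log g_\theta,
\]
where $\nabla$ acts on $\theta$. Then $g_\theta=|\psi_\theta(e^{i\lambda})|^{-2}$ and $\av{\varphi_\theta}=0$. We write $g$ and $\varphi$ when $\theta=\theta_0$. The matrix $J=\sigma^2\av{\varphi\varphi'}$ is invertible. We also use
\[
P_n(\lambda)=\frac1n\Big|\sum_{t=1}^nX_te^{it\lambda}\Big|^2,\qquad
W_n(f)=\frac1{\sqrt n}\sum_{s,t=1}^n\hat f(t-s)\epsilon_s\epsilon_t .
\]

Let $Q_n(\theta)$ be the mean of the squared residuals, computed with zero initial values. The one-step estimator of Ben Hariz et al.\ (2022) is
\[
\overline\theta_n=\theta_n^*-\{\nabla^2Q_n(\theta_n^*)\}^{-1}\nabla Q_n(\theta_n^*),
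\]
where $\theta_n^*$ is the least squares estimator on the first $[n^\delta]$ observations and $1/2<\delta\le1$. We compare it with statistics of the following kind.

\begin{defn}\label{def}
A \emph{$K$-register statistic} is a random variable
\begin{equation}\label{register}
T_n=c_n+\sum_{t=1}^nq_{n,t}(S_{t-1},X_t),\qquad
S_t=\Phi_{n,t}S_{t-1}+\gamma_{n,t}X_t\in\mathbb R^K,\qquad S_0=0,
\end{equation}
where the constant $c_n$, the quadratic forms $q_{n,t}$, the matrices $\Phi_{n,t}$ and the vectors $\gamma_{n,t}$ are deterministic. They are otherwise arbitrary and may depend on the law of $(X_t)$.
\end{defn}

Some restriction on the updates is needed, since one real number can encode the whole sample. Ours is linearity. No stability condition is imposed.

We now describe the proposed estimator. Let $\beta=\frac12\min\{1,\log(1+\kappa)\}$. For large $K$, let $N$ be the largest integer such that $N+2D+2\le K$, where $D=\lceil\pi\sqrt N/\beta\rceil$. Thus $\sqrt N=\sqrt K-O(1)$. Put
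\begin{equation}\label{poles}
\xi_0=e^{-4\pi\sqrt N},\qquad \xi_j=\xi_0e^{4\pi\sqrt{j-1/2}}\quad(j\ge1),
\end{equation}
and define $r_j\in(0,1)$ by $(1-r_j)^2=r_j\xi_j$. The registers hold the last $2D+1$ observations and the moving averages
\[
S_{j,t}=r_jS_{j,t-1}+(1-r_j)X_t,\qquad 0\le j\le N,
\]
all started at zero. Only the following sums are recorded, for $0\le j\le N$ and $1\le k\le 2D+1$:
\begin{equation}\label{sums}
\begin{aligned}
\frac1n\sum_{t=1}^nX_t(X_t-S_{j,t-1})&=\frac{1+r_j}{2r_j}\Big\langle\frac{x}{x+\xi_j}P_n\Big\rangle,\\
\frac1n\sum_{t=1}^nX_t(X_t-X_{t-k}\mathbf 1_{t>k})&=\av{(1-\cos k\lambda)P_n}.
\end{aligned}
\end{equation}
The first identity follows from $(x+\xi_j)^{-1}=r_j(1-r_j^2)^{-1}\sum_kr_j^{|k|}e^{ik\lambda}$. These sums determine $\av{fP_n}$ for every $f$ in
\[
\mathcal V_K=\operatorname{span}\big\{x/(x+\xi_j),\ 0\le j\le N;\ \ x^k,\ 1\le k\le2D+1\big\}.
\]
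Subsection~\ref{sec:explicit} gives an explicit approximation $g_{K,\theta}\in\mathcal V_K$ of $g_\theta$. To remove the bias that this approximation causes, we set
\[
v_{K,\theta}=\nabla g_{K,\theta}-\zeta_K(\theta)g_{K,\theta},\qquad
\zeta_K(\theta)=\frac{\av{(\nabla g_{K,\theta})/g_\theta}}{\av{g_{K,\theta}/g_\theta}},\qquad
U_{n,K}(\theta)=\av{v_{K,\theta}P_n}.
\]
Let $\tilde\theta_{n,K}$ minimize $\av{g_{K,\theta}P_n}$ over $\Theta_\kappa$. The estimator $\hat\theta_{n,K}$ is a zero of $U_{n,K}$ in $\Theta_\kappa$ nearest to $\tilde\theta_{n,K}$, or $\tilde\theta_{n,K}$ itself if there is no zero. It depends on the data only through \eqref{sums}.

\subsection{Asymptotic properties}

Consistency needs two of the assumptions of Ben Hariz et al.\ (2022).
\begin{itemize}
\item[\textbf{(A1):}] The noise is strictly stationary and ergodic.
\item[\textbf{(A2):}] The point $\theta_0$ is interior to $\Theta_\kappa$.
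\end{itemize}

\begin{thm}[Strong consistency]\label{th:cons}
Under \textbf{(A1)} and \textbf{(A2)}, there is an integer $K_0$ such that $\sup_{K\ge K_0}\|\hat\theta_{n,K}-\theta_0\|\to0$ almost surely.
\end{thm}

For the limit law we add their condition on the strong mixing coefficients $\alpha_\epsilon(h)$ of the noise.
\begin{itemize}
\item[\textbf{(A3):}] For some $\nu\in(0,1]$, $\E|\epsilon_t|^{4+\nu}<\infty$ and $\sum_{h\ge0}(h+1)^2\alpha_\epsilon(h)^{\nu/(4+\nu)}<\infty$.
\end{itemize}
Under \textbf{(A1)}--\textbf{(A3)}, the proof of their Theorem 2, which rests on Boubacar Ma\"inassara et al.\ (2021), gives
\begin{equation}\label{known}
\sqrt n(\overline\theta_n-\theta_0)=-\frac2{\sqrt n}J^{-1}\sum_{t=1}^n\sum_{k\ge1}\hat\varphi(k)\epsilon_t\epsilon_{t-k}+o_{\mathbb P}(1).
\end{equation}
The limit law of \eqref{known} is denoted by $\mathcal N(0,\Omega)$. Below, $c$ and $C$ are positive constants that depend on neither $K$ nor $n$.

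\begin{thm}[Asymptotic normality]\label{th:norm}
Assume \textbf{(A1)}--\textbf{(A3)}. For fixed $K\ge K_0$, the vectors $\sqrt n(\hat\theta_{n,K}-\theta_0)$ and $\sqrt n(\hat\theta_{n,K}-\overline\theta_n)$ have a joint centered normal limit. The limiting covariance matrix $\Sigma_K$ of the second satisfies
\[
\operatorname{tr}\Sigma_K\le C\Delta_K .
\]
If $K_n\to\infty$, however slowly, then $\sqrt n(\hat\theta_{n,K_n}-\overline\theta_n)\to0$ in probability.
\end{thm}

For the converse, quadratic forms in the noise must not be degenerate. Subsection~\ref{sec:noises} gives examples.
\begin{itemize}
\item[\textbf{(A4):}] There is $c_0>0$ such that $\Var(\sum A_{st}\epsilon_s\epsilon_t)\ge c_0\sum A_{st}^2$ for every finitely supported real symmetric array $A$.
\end{itemize}
Up to negligible end effects, the leading term of $\sqrt n(\overline d_n-d_0)$ in \eqref{known} is $\overline T_n=-\ee'J^{-1}W_n(\varphi)$. We define the loss due to finite memory as
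\[
\mathcal L_K=\inf\ \liminf_{n\to\infty}\Var(T_n-\overline T_n),
\]
where the infimum runs over all sequences $(T_n)$ of $K$-register statistics. The next theorem is our main result.

\begin{thm}[Exact order of the loss]\label{th:lower}
Under \textbf{(A1)}--\textbf{(A4)}, for all $K\ge1$,
\[
cK^{3/2}e^{-2\pi\sqrt K}\le\mathcal L_K\le CK^{3/2}e^{-2\pi\sqrt K}.
\]
Moreover $\mathcal L_K\le\ee'\Sigma_K\ee\le C\mathcal L_K$ for $K\ge K_0$.
\end{thm}

\begin{rmq}
Suppose that an estimator satisfies $\sqrt n(\hat d_n-d_0)=T_n+o_{\mathbb P}(1)$, with $T_n$ as in \eqref{register} and $(T_n-\overline T_n)^2$ uniformly integrable. Then every limit law of $\sqrt n(\hat d_n-\overline d_n)$ has variance at least $c\Delta_K$. In this class, no fixed number of registers reproduces the one-step estimator, whereas any diverging number does.
\end{rmq}

\begin{rmq}
For Gaussian noise, the $q_{n,t}(S_{t-1},X_t)$ may be arbitrary square integrable functions. Indeed, projection on the second Wiener chaos turns each of them into a centered quadratic form in $(S_{t-1},X_t)$. It leaves $\overline T_n$ unchanged and does not increase variances.
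\end{rmq}

For Gaussian noise, $\Omega$ is the inverse Fisher information. The lower bound then applies to arbitrary functions of the recorded sums, with no expansion assumed. With $\sigma^2$ fixed, define the local asymptotic minimax risk
\[
\mathcal R(\hat d)=\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\sqrt n\|\theta-\theta_0\|\le R}\E_\theta\big[\min\{R,\,n(\hat d_n-\ee'\theta)^2\}\big].
\]

\begin{thm}[Local minimax risk]\label{th:minimax}
Assume \textbf{(A2)} and let the noise be a Gaussian process. Let $Y_n$ be a vector of $m$ statistics of the form \eqref{register}, built on the same $K$ registers, with a nondegenerate normal limit under $\theta_0$. Every sequence $\hat d_n$ of measurable functions of $Y_n$ satisfies
\[
\mathcal R(\hat d)\ge\ee'\Omega\ee+c\Delta_K,
\]
where $c$ depends on neither $m$ nor $(Y_n)$. For $K\ge K_0$, the estimator $\ee'\hat\theta_{n,K}$ is of this form, and its risk is $\ee'(\Omega+\Sigma_K)\ee\le\ee'\Omega\ee+C\Delta_K$.
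\end{thm}

The theorems rest on two deterministic propositions. The first gives the upper bounds.

\begin{prop}\label{prop:approx}
Let $\rho_{K,\theta}=g_{K,\theta}/g_\theta-1$ and $\eta_K=\min\{1,(\xi_0/x)^{1/4}\}$. For every multi-index $\alpha$ there is $C_\alpha$ such that $|\partial_\theta^\alpha\rho_{K,\theta}|\le C_\alpha\eta_K$ for all large $K$, all $\theta\in\Theta_\kappa$ and $0<x\le4$.
\end{prop}

The second bounds the distance from a Toeplitz matrix to all time-varying systems of order $K$. Let $\Lambda(z)=2-\log(1-z)$.

\begin{prop}\label{prop:rank}
Let $(h_k)_{k\ge1}$ be a real sequence such that
\begin{equation}\label{moments}
h_{k+1}=\int_{r_*}^1r^km(r)\,dr+O(r_*^k),
\end{equation}
where $0<r_*<1$ and $m/\Lambda$ lies between two positive constants on $(r_*,1)$. For each $n$, let $M=(M_{ts})_{1\le t\le n,\ s<t}$ be a real array whose blocks $(M_{ts})_{s\le\tau<t\le n}$, $0\le\tau<n$, have rank at most $K$. Then
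\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\sum_{s=-\infty}^{t-1}(M_{ts}-h_{t-s})^2\ge c\Delta_K,
\]
where $c>0$ depends only on $(h_k)$.
\end{prop}

\subsection{Explicit computation of $g_{K,\theta}$}\label{sec:explicit}

Let $\Gamma_\pm$ be the path that follows the segment from $0$ to $2\pi(1\pm i)$ and then goes horizontally to the right. Let $\Gamma$ be the union of $(-\infty,0]$, $\Gamma_+$ and $\Gamma_-$, all oriented from left to right. Put $\Xi=1$ on $(-\infty,0)$ and
\[
\Xi(w)=\big(1+e^{\mp iw^2/(8\pi)}\big)^{-1}\quad\text{for }\operatorname{Re}w>0,\ \pm\operatorname{Im}w>0 .
\]
On $\Gamma_\pm$ one has $|\Xi(w)|\le Ce^{-\operatorname{Re}w/2}$. Define the weights
\[
\mu_0=\int_\Gamma e^{dw}\Xi(w)\,dw,\qquad \mu_j=\frac{2\pi}{\sqrt{j-1/2}}\quad(j\ge1).
\]
The weight $\mu_0$ is holomorphic in $d$ for $0<\operatorname{Re}d<1/2$, and real for real $d$. Let $[f]_D$ be the Fourier partial sum of order $D$ of an even function $f$. It is a polynomial in $x$ of degree at most $D$. We take
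\begin{equation}\label{gK}
g_{K,\theta}=\frac{\sin\pi d}{\pi}\,[G_\theta]_D\Bigg\{\sum_{j=0}^N\frac{\mu_j\xi_j^d\,x}{x+\xi_j}+x\bigg[\sum_{j>N}\frac{\mu_j\xi_j^d}{x+\xi_j}\bigg]_D\Bigg\}.
\end{equation}
Polynomial division shows that $g_{K,\theta}\in\mathcal V_K$.

\section{Illustrations}\label{sec:ill}

The illustrations below are analytical. We report no simulation, and we have not optimized the constants $c$, $C$ and $K_0$.

\subsection{Examples of noises}\label{sec:noises}

For iid noise, the variance in \textbf{(A4)} equals $2\sigma^4\sum_{s\ne t}A_{st}^2+\Var(\epsilon_0^2)\sum_tA_{tt}^2$. So \textbf{(A4)} holds unless $\epsilon_0^2$ is constant.

Ben Hariz et al.\ (2022) simulate the weak noise $\epsilon_t=Z_t^2Z_{t-1}$, with $Z_t$ iid standard normal. It is $1$-dependent, so \textbf{(A1)} and \textbf{(A3)} hold. The products $\epsilon_s\epsilon_t$, $s\le t$, are distinct monomials of degree six in the $Z_t$. Their projections on the sixth Wiener chaos are orthogonal and have norm at least one. Hence \textbf{(A4)} holds with $c_0=1$.

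\subsection{Memory needed for remote calibration}

By Theorem~\ref{th:lower}, the least $K$ for which $\mathcal L_K\le\varepsilon$ is
\[
\frac1{4\pi^2}\Big(\log\frac1\varepsilon+3\log\log\frac1\varepsilon+O(1)\Big)^2\qquad(\varepsilon\to0).
\]
A client computes the sums \eqref{sums} in $O(nK)$ operations and sends at most $K$ numbers. The sums do not depend on $p$ or $q$, so the server can fit several models to one message.

Sending the sample autocovariances up to lag $K$ is much less accurate. If $T_n$ involves only products $X_sX_t$ with $|t-s|\le K$, we show in Subsection~\ref{sec:lower} that, under \textbf{(A1)}--\textbf{(A4)},
\begin{equation}\label{banded}
\liminf_{n\to\infty}\Var(T_n-\overline T_n)\ge c\,(\log K)^2/K .
\end{equation}

\section{Proofs}\label{sec:proofs}

The values of $c$ and $C$ may change at each occurrence. For an array or a matrix $A$, $\|A\|_2^2$ is the sum of its squared entries.

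\subsection{Preliminary results}

The two lemmas of this subsection assume \textbf{(A1)} and \textbf{(A3)}. The functions $f$ are real and even.

\begin{lemma}\label{lem:clt}
If $\|A\|_2<\infty$, the series $\sum A_{st}(\epsilon_s\epsilon_t-\E\epsilon_s\epsilon_t)$ converges in $\mathbb L^2$ and has variance at most $C\|A\|_2^2$. If $\av{f^2}<\infty$, then $\Var W_n(f)\le C\av{f^2}$, this variance has a limit, and $W_n(f)-\sqrt n\sigma^2\av f$ converges to the centered normal law with that limiting variance.
\end{lemma}

\begin{proof}
By \textbf{(A3)}, $\sum_{i,j,k}|\operatorname{cum}(\epsilon_0,\epsilon_i,\epsilon_j,\epsilon_k)|<\infty$ (Andrews, 1991, Lemma 1). We have
\[
\Cov(\epsilon_s\epsilon_t,\epsilon_u\epsilon_v)=\sigma^4(\mathbf 1_{s=u,t=v}+\mathbf 1_{s=v,t=u})+\operatorname{cum}(\epsilon_s,\epsilon_t,\epsilon_u,\epsilon_v).
\]
The variance bounds follow from $2|A_{st}A_{uv}|\le A_{st}^2+A_{uv}^2$. If $f$ is a trigonometric polynomial, $W_n(f)$ is, up to end terms, a normalized sum of a stationary sequence. This sequence has moments of order $2+\nu/2$, and its mixing coefficients raised to the power $\nu/(4+\nu)$ are summable. The central limit theorem of Ibragimov (1962) therefore applies, and the variances converge. The variance bound extends both conclusions to all $f$ by density.
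\end{proof}

For $\av{f^2}<\infty$, dominated convergence gives
\begin{equation}\label{edge}
\sum_{t=1}^n\sum_{s\notin[1,n]}\hat f(t-s)^2=\sum_k\min(|k|,n)\hat f(k)^2=o(n).
\end{equation}
By Lemma~\ref{lem:clt}, we may thus rewrite \eqref{known} as
\begin{equation}\label{barexp}
\sqrt n(\overline\theta_n-\theta_0)=-J^{-1}W_n(\varphi)+o_{\mathbb P}(1).
\end{equation}

The next lemma is a version of Bartlett's approximation of the periodogram.

\begin{lemma}\label{lem:bart}
Suppose that $\|f\|_*=\av{|f||\lambda|^{-1/2}}$ is finite, and let $R_n(f)=\sqrt n\av{fgP_n}-W_n(f)$. Then $\E|R_n(f)|\le C\|f\|_*$, $\E|R_n(f)|\to0$ and $\Var R_n(f)\to0$.
\end{lemma}

\begin{proof}
Let $w_n=\sum_{t=1}^n\epsilon_te^{it\lambda}$ and $y_n=\psi(e^{i\lambda})^{-1}\sum_{t=1}^nX_te^{it\lambda}-w_n$. Then
\[
R_n(f)=n^{-1/2}\av{f\{2\operatorname{Re}(\overline{w_n}y_n)+|y_n|^2\}}.
\]
With distances measured on the circle, the spectral representation of the noise gives
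\[
\E|y_n|^2\le C\int_{-\pi}^\pi\Big|\frac{\psi(e^{i\mu})}{\psi(e^{i\lambda})}-1\Big|^2\frac{d\mu}{|\lambda-\mu|^2}\le\frac C{|\lambda|}.
\]
Indeed, the squared modulus is at most $C|\lambda-\mu|^2/\lambda^2$ when $|\lambda-\mu|\le|\lambda|/2$, and at most $C(1+|\lambda/\mu|^{2d_0})$ elsewhere. For $|\lambda|\le1/n$, the bound $\E X_0X_k=O(k^{2d_0-1})$ gives $\E|y_n|^2\le C(n+|\lambda|^{2d_0}n^{1+2d_0})\le Cn$. Hence $\E|y_n|^2\le C\min(n,|\lambda|^{-1})\le C(n/|\lambda|)^{1/2}$. Since $\E|w_n|^2=n\sigma^2$, the first assertion follows from the Cauchy--Schwarz inequality.

By density, it is enough to prove the second assertion for smooth $f$ vanishing near $0$. Then $\E\av{|f||y_n|^2}=O(1)$ and
\[
\av{f\overline{w_n}y_n}=\sum_{t=1}^n\epsilon_t\sum_{s=1}^n\big\{\widehat{(f/\psi)}(t-s)X_s-\hat f(t-s)\epsilon_s\big\}.
\]
The inner sum would vanish if $s$ ran over $\mathbb Z$, and its coefficients decrease faster than any power. So this expression is bounded in $\mathbb L^1$, and $\E|R_n(f)|\to0$.

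Finally, $R_n(f)$ is a quadratic form in the noise, whose symmetric array does not depend on the law of the noise. For Gaussian noise, the $\mathbb L^1$ and $\mathbb L^2$ norms of quadratic forms are equivalent. The array therefore tends to $0$ for $\|\cdot\|_2$, and Lemma~\ref{lem:clt} gives the last assertion.
\end{proof}

We now draw the consequences of Proposition~\ref{prop:approx}. Put $\ell=1+|\log x|$ and $\varphi_{K,\theta}=v_{K,\theta}/g_\theta$, and write $\rho$ for $\rho_{K,\theta}$. Then $\av{\varphi_{K,\theta}}=0$ and
\[
\varphi_{K,\theta}-\varphi_\theta=\rho\varphi_\theta+\nabla\rho-(1+\rho)\zeta_K,\qquad
\zeta_K=\frac{\av{\rho\varphi_\theta+\nabla\rho}}{1+\av\rho}.
\]
We have $\av{\ell\eta_K}\le\xi_0^{1/4}\av{\ell x^{-1/4}}\le C\xi_0^{1/4}\le C\eta_K$. Hence, for large $K$ and uniformly on $\Theta_\kappa$,
\begin{equation}\label{phiK}
\|\varphi_{K,\theta}-\varphi_\theta\|+\|\nabla(\varphi_{K,\theta}-\varphi_\theta)\|\le C\ell\eta_K .
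\end{equation}
Write $\varphi_K=\varphi_{K,\theta_0}$. Since $x$ is comparable with $\lambda^2$, splitting the integral at $|\lambda|=\xi_0^{1/2}$ gives
\begin{equation}\label{L2}
\av{\|\varphi_K-\varphi\|^2}\le C\xi_0^{1/2}\log^3(1/\xi_0)\le C\Delta_K .
\end{equation}
Moreover $\|\varphi_K-\varphi\|_*\to0$, by dominated convergence.

\subsection{Proof of Theorem~\ref{th:cons}}

The function $x^{d_1}\ell^2\eta_K$ tends to $0$ uniformly as $K\to\infty$. By Proposition~\ref{prop:approx} and \eqref{phiK}, the functions $g_{K,\theta}$, $v_{K,\theta}$ and $\nabla v_{K,\theta}$ thus converge to $g_\theta$, $\nabla g_\theta$ and $\nabla^2g_\theta$, uniformly in $(\theta,\lambda)$. Their entries, for large $K$ and $\theta\in\Theta_\kappa$, form a relatively compact set $\mathcal F$ of continuous periodic functions. The sample autocovariances converge almost surely by the ergodic theorem. Uniform approximation by trigonometric polynomials then yields
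\begin{equation}\label{ulln}
\sup_{f\in\mathcal F}\big|\av{fP_n}-\sigma^2\av{f/g}\big|\longrightarrow0\quad\text{a.s.}
\end{equation}

Let $Q(\theta)=\sigma^2\av{g_\theta/g}=\sigma^2\av{|\psi/\psi_\theta|^2}$. The power series $\psi/\psi_\theta$ has constant term $1$, so $\theta_0$ is the only minimizer of $Q$. Also $\nabla^2Q(\theta_0)=J$. Choose a closed ball $\mathcal B\subset\Theta_\kappa$, with center $\theta_0$ and radius $r$, on which $I-J^{-1}\nabla^2Q$ has operator norm at most $1/4$. There is $K_0$ such that, almost surely, for large $n$ and all $K\ge K_0$,
\[
\|\tilde\theta_{n,K}-\theta_0\|\le r/4,\qquad \sup_{\mathcal B}\|I-J^{-1}\nabla U_{n,K}\|\le1/2 .
\]
Since $\av{v_{K,\theta_0}/g}=0$, \eqref{ulln} also gives $\sup_{K\ge K_0}\|U_{n,K}(\theta_0)\|\to0$. For large $n$, the map $\theta\mapsto\theta-J^{-1}U_{n,K}(\theta)$ is therefore a contraction of $\mathcal B$. Its fixed point is the only zero of $U_{n,K}$ in $\mathcal B$, and lies within $2\|J^{-1}U_{n,K}(\theta_0)\|$ of $\theta_0$. Once this distance is below $r/4$, the fixed point is the zero nearest to $\tilde\theta_{n,K}$. \qed

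\subsection{Proof of Theorem~\ref{th:norm}}

Differentiating $\av{v_{K,\theta}/g_\theta}=0$ at $\theta_0$ gives
\[
J_K:=\sigma^2\av{(\nabla v_{K,\theta_0})/g}=\sigma^2\av{\varphi_K\varphi'}.
\]
By \eqref{L2}, $\|J_K-J\|\le C\Delta_K^{1/2}$. By the previous proof, $J_K^{-1}$ is bounded for $K\ge K_0$. For large $n$,
\[
0=U_{n,K}(\theta_0)+J_{n,K}(\hat\theta_{n,K}-\theta_0),
\]
where $J_{n,K}$ is the mean of $\nabla U_{n,K}$ on the segment from $\theta_0$ to $\hat\theta_{n,K}$. The $\nabla v_{K,\theta}$ are equicontinuous in $\theta$, because they converge uniformly. Theorem~\ref{th:cons} and \eqref{ulln} thus give $\sup_{K\ge K_0}\|J_{n,K}-J_K\|\to0$ almost surely.

We have $\sqrt nU_{n,K}(\theta_0)=W_n(\varphi_K)+R_n(\varphi_K)$. For fixed $K$, Lemma~\ref{lem:bart} and \eqref{barexp} give
\begin{equation}\label{hatexp}
\begin{aligned}
\sqrt n(\hat\theta_{n,K}-\theta_0)&=-J_K^{-1}W_n(\varphi_K)+o_{\mathbb P}(1),\\
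\sqrt n(\hat\theta_{n,K}-\overline\theta_n)&=W_n(J^{-1}\varphi-J_K^{-1}\varphi_K)+o_{\mathbb P}(1).
\end{aligned}
\end{equation}
Lemma~\ref{lem:clt} gives the joint normal limit and, with \eqref{L2},
\[
\operatorname{tr}\Sigma_K\le C\av{\|J^{-1}\varphi-J_K^{-1}\varphi_K\|^2}\le C\Delta_K .
\]
If $K=K_n\to\infty$, then $J_{n,K}\to J$, and
\[
\sqrt nU_{n,K}(\theta_0)-W_n(\varphi)=W_n(\varphi_K-\varphi)+R_n(\varphi_K-\varphi)+R_n(\varphi)
\]
tends to $0$ in $\mathbb L^1$ by the two lemmas. Comparison with \eqref{barexp} ends the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

For $K\ge K_0$, take $T_n=-\sqrt n\,\ee'J_K^{-1}U_{n,K}(\theta_0)$, a linear combination of the sums \eqref{sums}. Lemmas~\ref{lem:clt} and~\ref{lem:bart} give $\Var(T_n-\overline T_n)\to\ee'\Sigma_K\ee\le C\Delta_K$. For $K<K_0$, take $T_n=0$. It remains to prove that $\mathcal L_K\ge c\Delta_K$.

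Since $\ee'J^{-1}\ee>0$, the variable $\overline T_n$ is a fixed nonzero multiple of $W_n(f)$, where $f=\log x+\chi(e^{i\lambda})$ and $\chi$ is a real rational function with $\chi(z)=\chi(1/z)$ and no pole on the unit circle. We may replace $\overline T_n$ by $W_n(f)$.

\medskip\noindent\emph{Step 1: the rank constraint.}
Write $T_n=c_n+n^{-1/2}\sum_{i,j=1}^nA_{ij}X_iX_j$ with $A$ symmetric, and fix $\tau$. The terms $t\le\tau$ of \eqref{register} involve only $X_1,\dots,X_\tau$. The other terms add up to a quadratic form in $(S_\tau,X_{\tau+1},\dots,X_n)$. Hence the block $(A_{ij})_{j\le\tau<i}$ has rank at most $K$.

Let $\psi_j=0$ for $j<0$, and put $\tilde A_{ts}=\sum_{i,j}\psi_{i-t}A_{ij}\psi_{j-s}$ for $t,s\in\mathbb Z$. By Lemma~\ref{lem:clt}, \textbf{(A4)} extends to square summable arrays. Therefore
\[
\Var\{T_n-W_n(f)\}\ge\frac{c_0}n\|\tilde A-F\|_2^2,\qquad F_{ts}=\hat f(t-s)\mathbf 1_{1\le s,t\le n}.
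\]
By \eqref{edge}, replacing $F$ with $F^+_{ts}=\hat f(t-s)\mathbf 1_{1\le t\le n}$ changes this norm by $o(\sqrt n)$.

The array $\tilde A$ need not satisfy the rank constraint. We restore it with the phase function $\upsilon(z)=\psi(1/z)/\psi(z)$, a standard tool of prediction theory (see Peller, 2003). This function has modulus one on the circle and real Fourier coefficients, so $O=(\hat\upsilon(t-s))_{t,s\in\mathbb Z}$ is orthogonal. Since $\psi(z)\upsilon(z)=\psi(1/z)$, the array $M=\tilde AO$ has entries
\begin{equation}\label{M}
M_{ts}=\sum_{i\ge t}\sum_{j\le s}\psi_{i-t}A_{ij}\psi_{s-j}.
\end{equation}
For $s\le\tau<t$, only the block $j\le\tau<i$ of $A$ appears. So $(M_{ts})_{s\le\tau<t}$ has rank at most $K$. Also $(F^+O)_{ts}=h_{t-s}\mathbf 1_{1\le t\le n}$, where $h_k=\widehat{f\upsilon}(k)$. It follows that
\begin{equation}\label{reduction}
\liminf_n\Var\{T_n-W_n(f)\}\ge c_0\liminf_n\frac1n\sum_{t=1}^n\sum_{s<t}(M_{ts}-h_{t-s})^2 .
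\end{equation}

\noindent\emph{Step 2: the sequence $(h_k)$.}
Changing $\lambda$ into $-\lambda$ gives $h_{k+1}=(2\pi i)^{-1}\oint_{|z|=1}H(z)z^k\,dz$, where
\[
H(z)=\{2\log(1-z)-\log(-z)+\chi(z)\}\,(-z)^{-d_0}\,\frac{b_{\theta_0}(z)a_{\theta_0}(1/z)}{a_{\theta_0}(z)b_{\theta_0}(1/z)},
\]
with principal branches. If $r_*$ is close to $1$, then $H$ is holomorphic in the annulus $r_*\le|z|\le1$ cut along $[r_*,1]$, with a logarithmic singularity at $1$. We move the contour to the circle $|z|=r_*$ and the two sides of the cut. This gives \eqref{moments}, with
\[
m(r)=-\frac1\pi\operatorname{Im}H(r+i0)\sim\frac{2\sin\pi d_0}{\pi}\log\frac1{1-r}\qquad(r\to1).
\]
For $r_*$ close enough to $1$, Proposition~\ref{prop:rank} applies, and \eqref{reduction} proves the theorem. \qed

\medskip
If $A_{ij}=0$ for $|i-j|>K$, then \eqref{M} vanishes for $t-s>K$. The right-hand side of \eqref{reduction} is then at least $c_0\sum_{k>K}h_k^2$. By \eqref{moments}, $h_k\ge c(\log k)/k$ for large $k$, which proves \eqref{banded}.

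\subsection{Proof of Theorem~\ref{th:minimax}}

We first record a property of Gaussian quadratic forms (for a much more general result, see Nourdin et al., 2013). Let $Y_n$ be a vector of such forms, plus constants, with a normal limit of identity covariance. By the equivalence of moments, all moments converge. For a unit vector $a$, the variable $a'(Y_n-\E Y_n)$ is a sum of independent centered $\chi^2_1$ variables with weights $l_j$. Convergence of the second and fourth cumulants gives $\sum l_j^2\to1/2$ and $\max|l_j|\to0$, uniformly in $a$. For any $\varepsilon>0$ and large $n$, concavity of the logarithm gives
\[
|\E e^{iua'Y_n}|=\prod_j(1+4u^2l_j^2)^{-1/4}\le(1+4\varepsilon u^2)^{-1/(16\varepsilon)} .
\]
For small $\varepsilon$, this bound is integrable with respect to $ua\in\mathbb R^m$. So the densities converge, and $Y_n$ converges in total variation.

\medskip\noindent\emph{Step 1: the central sequence.}
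Gaussian FARIMA models are locally asymptotically normal (Cohen et al., 2013, Theorem 3.4; see also Hallin et al., 1999). Precisely, uniformly for bounded $h$, the log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is $h'Z_n-h'\Omega^{-1}h/2+o_{\mathbb P}(1)$. Here $\Omega^{-1}=\av{\varphi\varphi'}/2$, and $Z_n$ is the exact score divided by $\sqrt n$. It is a centered quadratic form and converges to $\mathcal N(0,\Omega^{-1})$.

For smooth even $f$, Fej\'er's theorem gives
\[
\Cov(\sqrt n\av{fgP_n},Z_n)=\nabla\E_\theta\av{fgP_n}\big|_{\theta=\theta_0}\longrightarrow-\sigma^2\av{f\varphi}.
\]
By Lemmas~\ref{lem:clt} and~\ref{lem:bart} and density, $\Cov(W_n(f),Z_n)\to-\sigma^2\av{f\varphi}$ whenever $\av{f^2}<\infty$. Since $\Var W_n(f)\to2\sigma^4\av{f^2}$, we obtain $Z_n+W_n(\varphi)/(2\sigma^2)\to0$ in $\mathbb L^2$. In particular, $\overline T_n-\ee'\Omega Z_n\to0$ in $\mathbb L^2$.

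\medskip\noindent\emph{Step 2: the lower bound.}
After an affine transformation, $Y_n\to\mathcal N(0,I_m)$. The supremum in the definition of $\mathcal R(\hat d)$ increases with $R$. A diagonal argument thus gives a subsequence along which its upper limit is at most $\mathcal R(\hat d)$ for every $R$. Along a further subsequence, $\Cov(Y_n,Z_n)$ tends to a matrix $\mathsf C$.

Each linear combination of the coordinates of $Y_n$ and $Z_n$ is a quadratic form whose largest weight tends to $0$. So $(Y_n,Z_n)$ has a joint normal limit. By Le Cam's third lemma, $Y_n\to\mathcal N(\mathsf Ch,I_m)$ under $\theta_0+h/\sqrt n$, and this convergence holds in total variation. The experiments generated by $Y_n$ therefore converge to this Gaussian shift. By the asymptotic minimax theorem (Le Cam, 1986, Chapter 7), $\mathcal R(\hat d)$ is at least the minimax quadratic risk for $\ee'h$ in the limit experiment:
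\[
\mathcal R(\hat d)\ge\inf\{\|a\|^2:\ \mathsf C'a=\ee\},\qquad\inf\emptyset=\infty .
\]
If $\mathsf C'a=\ee$, then $a'Y_n$ is a $K$-register statistic, and Theorem~\ref{th:lower} gives
\[
c\Delta_K\le\lim\Var(a'Y_n-\ee'\Omega Z_n)=\|a\|^2-\ee'\Omega\ee .
\]

\noindent\emph{Step 3: attainment.}
The functions that multiply $P_n$ in \eqref{sums} are linearly independent and are $O(x)$. By Lemmas~\ref{lem:clt} and~\ref{lem:bart}, the centered and rescaled sums have a nondegenerate normal limit. By Step 1, $\Cov(-J_K^{-1}W_n(\varphi_K),Z_n)\to I$. In view of \eqref{hatexp}, the limiting covariance of $\sqrt n(\hat\theta_{n,K}-\theta_0)$ is then $\Omega+\Sigma_K$. By the third lemma, $\sqrt n(\hat\theta_{n,K}-\theta_n)$ has the same limit law under any sequence $\theta_n=\theta_0+O(n^{-1/2})$. This gives the stated risk. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Let $d$ range over a compact subset of the strip $0<\operatorname{Re}d<1/2$, and put $d_*=\operatorname{Re}d$. We first show that, for all $x>0$,
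\begin{equation}\label{quad}
\Big|\frac{\pi x^d}{\sin\pi d}-\sum_{j\ge0}\frac{\mu_j\xi_j^d\,x}{x+\xi_j}\Big|\le Cx^{d_*}\eta_K .
\end{equation}
Let $y=\log(x/\xi_0)$ and $w_j=4\pi\sqrt{j-1/2}$. By convexity, $\mu_j\le4\pi(\sqrt j-\sqrt{j-1})$ for $j\ge1$. Comparison with an integral then gives
\begin{equation}\label{tails}
\sum_{j\ge0}|\mu_j|\xi_j^{d_*-1}\le C\xi_0^{d_*-1},\qquad\sum_{j>N}\mu_j\xi_j^{d_*-1}\le C .
\end{equation}
If $y\le7$, the series in \eqref{quad} is $O(x\xi_0^{d_*-1})=O(x^{d_*})$, and \eqref{quad} holds.

Suppose that $y>7$. The function $F(w)=x\xi_0^de^{dw}/(x+\xi_0e^w)$ satisfies $\int_{\mathbb R}F=\pi x^d/\sin\pi d$. Between $\Gamma_-$ and $\Gamma_+$, its only poles are $y\pm i\pi$, with residues $F_\pm=-x^de^{\pm i\pi d}$. In the same region, the only poles of $\frac i2\tan\{w^2/(16\pi)\}$ are the $w_j$, with residues $\mu_j/(2\pi i)$. This last function equals $\mp(\frac12-\Xi)$ when $\pm\operatorname{Im}w>0$.

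We apply the residue theorem to the product of the two functions. The contour is closed along arcs $\operatorname{Re}w^2=16\pi^2j$, $j\to\infty$, on which the tangent has modulus at most one and $F$ tends to $0$. We then move the two integrals of $F/2$ from $\Gamma_\pm$ to $[0,\infty)$. The result is the Abel--Plana type formula
\[
\int_{\mathbb R}F=\sum_{j\ge1}\mu_jF(w_j)+\int_\Gamma F\,\Xi+2\pi i\{F_+\Xi(y+i\pi)-F_-\Xi(y-i\pi)\}.
\]
Since $|\Xi(y\pm i\pi)|\le(e^{y/4}-1)^{-1}$, the last term is $O(x^{d_*}e^{-y/4})$. On $\Gamma$, either $e^w>0$ or $|\xi_0e^w|\le x/2$, so $|x+\xi_0e^w|\ge x/2$. Hence
\[
\Big|\frac x{x+\xi_0e^w}-\frac x{x+\xi_0}\Big|\le C\min\{1,(1+|e^w|)e^{-y}\},
\]
and, by the definition of $\mu_0$,
\[
\Big|\int_\Gamma F\,\Xi-\frac{\mu_0\xi_0^d\,x}{x+\xi_0}\Big|
\le C\xi_0^{d_*}\Big(e^{-y}+\int_0^\infty\min(1,e^{v-y})e^{(d_*-1/2)v}dv\Big)\le Cx^{d_*}e^{-y/2}.
\]
As $\eta_K=e^{-y/4}$ here, \eqref{quad} is proved.

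Now let $\theta$ range over a small fixed complex neighborhood of $\Theta_\kappa$. In the strip $|\operatorname{Im}\lambda|\le\beta$, the functions $G_\theta$ and $1/G_\theta$ are holomorphic and uniformly bounded. So is the series over $j>N$ in \eqref{gK}, by \eqref{tails}, because $\operatorname{Re}x>-1/2$ in the strip and $\xi_j>1$. Each of the two Fourier truncations in \eqref{gK} thus has error at most $Ce^{-\beta D}\le C\xi_0^{1/4}\le C\eta_K$ for real $\lambda$. With \eqref{quad} and $x\le Cx^{d_*}$, this gives $|\rho_{K,\theta}|\le C\eta_K$ throughout the neighborhood. The function $\rho_{K,\theta}$ is holomorphic in $\theta$, and Cauchy's inequalities bound its derivatives. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}

In this subsection $N$ is a free large integer, unrelated to \eqref{poles}. We construct $N$ test functions from the classical Takenaka--Malmquist system. The first lemma places their poles.

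For large $V$, put $\varrho=1-e^{-2V}$ and $\omega=(1-\varrho/z)^{1/2}$. For $z=e^{i\lambda}$ with $|\lambda|\le\pi$, we have
\begin{equation}\label{omega}
|\arg\omega|\le\frac\pi4,\qquad e^{-V}\le|\omega|\le\sqrt2,\qquad|\omega|^2=|1-\varrho z|\ge\frac{|\lambda|}\pi .
\end{equation}

\begin{lemma}\label{lem:blaschke}
There are $V=\pi\sqrt N+O(1)$ and $\alpha_1,\dots,\alpha_N\in(e^{-V},1)$ such that the product $B(\omega)=\prod_{j=1}^N(\omega+\alpha_j)/(\omega-\alpha_j)$ satisfies
\[
|B(\omega)|^2\le C\,\frac{e^V}V\,|\omega|\,|\Lambda(\varrho z)|\qquad(|z|=1).
\]
\end{lemma}

\begin{proof}
The function
\[
\varpi(v)=v+\log\frac{V+2-v}{V+2},\qquad0\le v\le V+1,
\]
is concave, with $\varpi(0)=0$ and $0\le\varpi'\le1$. Let $A\ge2$ be an absolute constant, chosen below. Let $s_1<s_2<\cdots$ be all the points of $[A,V-A]$ such that $2\pi^{-2}\int_A^{s_j}\varpi=j$, and put $\alpha_j=e^{s_j-V}$. There are $V^2/\pi^2-O(V)$ such points, hence at least $N$ for some $V=\pi\sqrt N+O(1)$. Each factor of $B$ has modulus at least one, so it is enough to bound the product over all these points. In the rest of the proof, the constants do not depend on $A$.

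Write $\omega=e^{s-V+i\vartheta}$, so that $0\le s\le V+1$. Then
\[
\log|B(\omega)|^2=\sum_j2\operatorname{artanh}\frac{\cos\vartheta}{\cosh(s-s_j)} .
\]
Let $\mathcal G(v)=2\operatorname{artanh}\{1/(\sqrt2\cosh v)\}$. This function is even, unimodal and comparable with $e^{-|v|}$. Its integral is $\pi^2/2$, because the derivative of $\int_{\mathbb R}2\operatorname{artanh}(\sin u/\cosh v)\,dv$ with respect to $u\in(0,\pi/2)$ equals $2\pi$.

The identity $2\operatorname{Re}\omega^2=|\omega|^4+1-\varrho^2$ gives
\[
0\le\cos2\vartheta\le\gamma:=e^{-2s}+e^{2(s-V)} .
\]
If $1\le s\le V-1$, this implies $\cos\vartheta\le4/5$. Otherwise $|s-s_j|\ge1$ for all $j$. In both cases, all the arguments of artanh are at most $4/5$. By the mean value theorem,
\[
\log|B(\omega)|^2\le(1+C\gamma)\sum_j\mathcal G(s-s_j)\le(1+C\gamma)\Pi+C,\qquad
\Pi=\frac2{\pi^2}\int_A^{V-A}\mathcal G(s-v)\varpi(v)\,dv .
\]
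The second inequality is an integration by parts: the counting function of the $s_j$ differs by at most one from the primitive of $2\pi^{-2}\varpi\mathbf 1_{[A,V-A]}$, and $\mathcal G$ has finite total variation.

Let $l$ be the tangent line of $\varpi$ at $s$. By symmetry, $2\pi^{-2}\int_{\mathbb R}\mathcal G(s-v)l(v)\,dv=\varpi(s)$. We have $l\ge\varpi\ge0$ on $[0,V]$, $l(v)\ge v$ for $v\le0$, and $l(v)\ge\varpi(V)\ge V/2$ for $v\ge V$. Therefore
\[
\Pi\le\varpi(s)+C-c_1Ve^{s-V}
\]
for some $c_1>0$. In particular $e^{-2s}\Pi\le C$. The bounds $\varpi\le V$ and $\mathcal G(s-v)\le Ce^{v-s}$ also give $e^{2(s-V)}\Pi\le Ce^{-A}Ve^{s-V}$. Altogether,
\[
\log|B(\omega)|^2\le\varpi(s)+C+(C_1e^{-A}-c_1)Ve^{s-V}.
\]
We choose $A$ so that the last term is negative. It remains to note that
\[
e^{\varpi(s)}=\frac{e^V|\omega|(2-\log|\omega|)}{V+2},\qquad|\Lambda(\varrho z)|\ge2-2\log|\omega|\ge\tfrac12(2-\log|\omega|). \qedhere
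\]
\end{proof}

\begin{lemma}\label{lem:test}
There are functions $u_1,\dots,u_N$, holomorphic near the closed unit disk and with real Taylor coefficients, such that
\begin{equation}\label{gram}
\int_0^1\Big(\sum_ka_ku_k(r)\Big)^2r^{-1/2}\Lambda(r)\,dr\ge\|a\|^2\qquad(a\in\mathbb R^N),
\end{equation}
and such that $\mathcal T(\lambda,\mu)=\sum_ku_k(e^{i\lambda})\overline{u_k(e^{i\mu})}$ satisfies
\begin{equation}\label{kernel}
|\mathcal T(\lambda,\mu)|^2\le\frac{Ce^{2\pi\sqrt N}}{N(|\lambda|+|\mu|)}\qquad(|\lambda|,|\mu|\le\pi).
\end{equation}
\end{lemma}

\begin{proof}
With the points of Lemma~\ref{lem:blaschke}, define
\[
e_k(\omega)=\frac{\sqrt{2\alpha_k}}{\omega-\alpha_k}\prod_{j<k}\frac{\omega+\alpha_j}{\omega-\alpha_j},\qquad
f_k(\omega)=e_k(\omega)-e_k(-\omega),\qquad
u_k(z)=\frac{f_k(\omega)}{z\omega}\,\frac{(1-\varrho z)^{1/4}}{\Lambda(\varrho z)^{1/2}} .
\]
The real rational function $f_k(\omega)/\omega$ is even, regular at $0$ and $O(\omega^{-2})$ at infinity. It is thus a real rational function of $z$ that vanishes at $z=0$, and its poles are among the points $\varrho/(1-\alpha_j^2)>1$. Since $\operatorname{Re}\Lambda(\varrho z)>1$ on the closed disk, $u_k$ is holomorphic near it.

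The $e_k$ are orthonormal in the Hardy space of the left half-plane. Hence the $2N$ functions $e_k(\pm iy)$ are orthonormal in $\mathbb L^2(\mathbb R,dy/2\pi)$, and $\int_0^\infty|\sum a_kf_k(iy)|^2dy=2\pi\|a\|^2$. For $z=r\in(0,\varrho)$ we have $\omega=\pm iy$, where $y^2=(\varrho-r)/r\le(1-\varrho r)/r$. As $\Lambda(\varrho r)\le\Lambda(r)$, the integrand of \eqref{gram} is at least
\[
\frac1{r^2y}\Big|\sum_ka_kf_k(iy)\Big|^2=\frac2\varrho\Big|\sum_ka_kf_k(iy)\Big|^2\Big|\frac{dy}{dr}\Big| .
\]
This proves \eqref{gram}.

A telescoping sum gives the Christoffel--Darboux formula
\[
\sum_{k=1}^Ne_k(w)e_k(w')=\frac{B(w)B(w')-1}{w+w'} .
\]
Let $\omega$ and $\omega'$ correspond to $e^{i\lambda}$ and $e^{i\mu}$. Note that $|B(-\omega)|=|B(\omega)|^{-1}\le1$. We claim that
\begin{equation}\label{cd}
\Big|\sum_kf_k(\omega)\overline{f_k(\omega')}\Big|\le C\frac{|B(\omega)B(\omega')|}{|\omega|+|\omega'|}.
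\end{equation}
If $|\omega/\omega'|\notin[1/2,2]$, apply the formula at the four points $(\pm\omega,\pm\overline{\omega'})$. Each denominator has modulus at least $(|\omega|+|\omega'|)/3$. Otherwise, use the Cauchy--Schwarz inequality together with
\[
\sum_k|f_k(\omega)|^2\le2\sum_k\big(|e_k(\omega)|^2+|e_k(-\omega)|^2\big)=\frac{|B(\omega)|^2-|B(\omega)|^{-2}}{\operatorname{Re}\omega}\le\frac{\sqrt2\,|B(\omega)|^2}{|\omega|}.
\]
This proves \eqref{cd}. On the unit circle, the factor that multiplies $f_k(\omega)$ in $u_k$ has modulus $|\omega\Lambda(\varrho z)|^{-1/2}$. Lemma~\ref{lem:blaschke} and \eqref{cd} thus give $|\mathcal T(\lambda,\mu)|\le Ce^V/\{V(|\omega|+|\omega'|)\}$, and \eqref{kernel} follows from \eqref{omega}.
\end{proof}

We can now prove the proposition. The classes of arrays increase with $K$, so we may assume that $K$ is large.

\medskip\noindent\emph{Step 1: removing the remainder in \eqref{moments}.}
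Extend $m$ by $m(r)=r^{-1/2}$ on $(0,r_*]$. Then $m\ge cr^{-1/2}\Lambda$ on $(0,1)$, and $h_k=\int_0^1r^{k-1}m(r)\,dr+h_k'$ with $h_k'=O(r_*^k)$. Let $K'=\lceil4\sqrt K/|\log r_*|\rceil$. Subtracting $h'_{t-s}\mathbf 1_{t-s\le K'}$ from $M_{ts}$ raises the rank of each block by at most $K'$. Moreover
\[
\Delta_{K+K'}\ge c\Delta_K,\qquad\sum_{k>K'}(h'_k)^2=O(e^{-8\sqrt K})=o(\Delta_K).
\]
By the triangle inequality, it is enough to treat the case $h_{k+1}=\int_0^1r^km(r)\,dr$.

\medskip\noindent\emph{Step 2: the error at one date.}
Take $N=K+\lceil\sqrt K\rceil$ in Lemma~\ref{lem:test}, and write $u_k(z)=\sum_iu_{k,i}z^i$. Put $E_{ts}=M_{ts}-h_{t-s}$ if $1\le t\le n$ and $s<t$, and $E_{ts}=0$ otherwise. We may assume that $\|E\|_2<\infty$. For $\tau\in\mathbb Z$, define the $N\times N$ matrix
\[
\mathsf E_\tau(k,l)=\sum_{i,j\ge0}E_{\tau+1+i,\,\tau-j}\,u_{k,i}u_{l,j}.
\]
For $0\le\tau<n$, we have $\mathsf E_\tau=\mathsf M_\tau-\mathsf H_{n-\tau}$, where $\mathsf M_\tau$ has rank at most $K$ and
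\[
\mathsf H_{n'}(k,l)=\sum_{0\le i<n'}\sum_{j\ge0}h_{i+j+1}u_{k,i}u_{l,j}\longrightarrow\int_0^1u_ku_lm\,dr\qquad(n'\to\infty).
\]
By \eqref{gram}, there is $n_0$, depending on $K$, such that $\|\mathsf H_{n'}a\|\ge c\|a\|$ for all $a$ and all $n'\ge n_0$. The kernel of $\mathsf M_\tau$ has dimension at least $\sqrt K$. Applying $\mathsf E_\tau$ to an orthonormal basis of this kernel gives
\begin{equation}\label{onecut}
\|\mathsf E_\tau\|_2^2\ge c\sqrt K\qquad(0\le\tau\le n-n_0).
\end{equation}

\noindent\emph{Step 3: summation over dates.}
Let $\mathcal E(\lambda,\nu)=\sum_{t,s}E_{ts}e^{-i(t-1)\lambda+is(\lambda-\nu)}$. Integrals are now taken with respect to normalized Lebesgue measure on the circle. By Parseval's identity, $\iint|\mathcal E|^2=\|E\|_2^2$ and
\[
\mathsf E_\tau(k,l)=\int e^{i\tau\nu}\Big\{\int\mathcal E(\lambda,\nu)\,u_k(e^{i\lambda})\,u_l(e^{i(\lambda-\nu)})\,d\lambda\Big\}d\nu .
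\]
We apply Parseval's identity in $\nu$ and sum over $k$ and $l$:
\[
\sum_{\tau\in\mathbb Z}\|\mathsf E_\tau\|_2^2=\iiint\mathcal E(\lambda,\nu)\overline{\mathcal E(\mu,\nu)}\;\mathcal T(\lambda,\mu)\,\mathcal T(\lambda-\nu,\mu-\nu)\,d\lambda\,d\mu\,d\nu .
\]
The product of the two kernels has modulus at most $\frac12|\mathcal T(\lambda,\mu)|^2+\frac12|\mathcal T(\lambda-\nu,\mu-\nu)|^2$. By Hilbert's inequality, the kernel $(|\lambda|+|\mu|)^{-1}$ defines a bounded operator on $\mathbb L^2(-\pi,\pi)$. Its rotations have the same norm. Hence \eqref{kernel} gives
\[
\sum_\tau\|\mathsf E_\tau\|_2^2\le CN^{-1}e^{2\pi\sqrt N}\|E\|_2^2 .
\]
We compare this bound with \eqref{onecut}. Since $\sqrt N\le\sqrt K+1$,
\[
\liminf_{n\to\infty}\frac{\|E\|_2^2}n\ge c\sqrt K\,Ne^{-2\pi\sqrt N}\ge c\Delta_K ,
\]
which is the assertion of the proposition. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
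\item Andersson, J.-E. (1988). Rational approximation to functions like $x^\alpha$ in integral norms. \emph{Anal. Math.} 14, 11--25.
\item Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 817--858.
\item Baratchart, L., Chevillard, S. and Qian, T. (2016). Minimax principle and lower bounds in $H^2$-rational approximation. \emph{J. Approx. Theory} 206, 17--47.
\item Ben Hariz, S., Brouste, A., Esstafa, Y. and Soltane, M. (2022). Fast calibration of weak FARIMA models. arXiv:2206.09982.
\item Boubacar Ma\"inassara, Y., Esstafa, Y. and Saussereau, B. (2021). Estimating FARIMA models with uncorrelated but non-independent error terms. \emph{Stat. Inference Stoch. Process.} 24, 549--608.
\item Chan, N. H. and Palma, W. (1998). State space modeling of long-memory processes. \emph{Ann. Statist.} 26, 719--740.
\item Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.
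\item Dewilde, P. and van der Veen, A.-J. (1998). \emph{Time-Varying Systems and Computations}. Kluwer.
\item Granger, C. W. J. and Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. \emph{J. Time Ser. Anal.} 1, 15--29.
\item Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 2054--2080.
\item Hartl, T. and Jucknewitz, R. (2022). Approximate state space modelling of unobserved fractional components. \emph{Econometric Rev.} 41, 75--98.
\item Herremans, A., Huybrechs, D. and Trefethen, L. N. (2023). Resolution of singularities by rational functions. \emph{SIAM J. Numer. Anal.} 61, 2580--2600.
\item Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
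\item Le Cam, L. (1956). On the asymptotic theory of estimation and testing hypotheses. \emph{Proc. Third Berkeley Symp.} 1, 129--156.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Martin, V. L. and Wilkins, N. P. (1999). Indirect estimation of ARFIMA and VARFIMA models. \emph{J. Econometrics} 93, 149--175.
\item Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.
\item Nourdin, I., Nualart, D. and Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos. \emph{Electron. J. Probab.} 18.
\item Peller, V. V. (2003). \emph{Hankel Operators and Their Applications}. Springer.
\item Song, Y. (2026). The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\item S{\o}rbye, S. H., Myrvoll-Nilsen, E. and Rue, H. (2019). An approximate fractional Gaussian noise model with $O(n)$ computational cost. \emph{Stat. Comput.} 29, 821--833.
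\item Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.} 190, 241--306.
\item Vyacheslavov, N. S. (1980). On the approximation of $x^\alpha$ by rational functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 44, 92--109.
\item Xiang, S., Yang, S. and Wu, Y. (2023). On the best convergence rates of lightning plus polynomial approximations. arXiv:2312.16116.
\end{list}
\endgroup

\end{document}
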